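\documentclass[10pt,article]{IEEEtran}
\usepackage{amssymb}
\usepackage{amsmath}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\title{Round Complexity of Thresholding Algorithms for Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\maketitle

\begin{abstract}
The known iteration counts for recovering a $k$ sparse vector from $y=\Phi x$ grow with $k$ or with the logarithm of the dynamic range $R$ of $x$. We ask whether a better algorithm, designed or learned, can avoid this. Our model allows $T$ rounds of $W$ affine comparisons, chosen with full knowledge of $\Phi$. It contains iterative thresholding, the usual greedy pursuits, and all ReLU networks of depth $T$ and width $W$. For a Gaussian $n\times N$ matrix with $8k\le n\le N/8$, we prove that with high probability the optimal number of rounds is of order $1+\min\{\log R,\,k\log(N/n)\}/\log(WN)$. The lower bound holds for every $W$. The upper bound holds for $W\ge N^{20}$ and does not count discrete computation between rounds. We also bound the success probability for every profile of coefficient magnitudes. Finally, we show that an arithmetic circuit with few levels of comparisons, correct on an open set of matrices at every dynamic range, would yield a distinguishing attack on random linear codes over large fields.
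\end{abstract}

\section{Introduction}
Large sparse recovery problems are mostly solved by alternating a linear step with a thresholding step. Iterative hard and soft thresholding (IHT and IST) have this form. So do orthogonal matching pursuit (OMP) \cite{Tr04}, hard thresholding pursuit (HTP) \cite{Fo11}, and the networks obtained by unrolling such iterations and training their weights \cite{GrLe10}. The work inside one iteration is easy to distribute. The iterations themselves must be run one after another, so their number is a basic cost of the method.

We use the following notation. The matrix $\Phi\in\mathbb{R}^{n\times N}$ has unit norm columns $\phi_j$ and coherence
\[
\mu=\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|.
\]
We observe $y=\Phi x_o$, where $x_o$ has at most $k$ non-zero entries. The \emph{dynamic range} of $x_o$ is the ratio of its largest to its smallest non-zero magnitude. For a set $J$ of indices, $\Phi_J$ is the corresponding submatrix, and $P_J^\perp$ projects onto the orthogonal complement of its range. The matrix has \emph{full spark} if every $n$ columns are independent. Logarithms are natural, and $1\le k\le n\le N/8$ throughout. Our starting point is a result of Maleki \cite{Ma09}.

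\begin{thm}[\cite{Ma09}]\label{maleki}
Sort the entries of $x_o$ by decreasing magnitude. If $k\mu<1/3.1$ and $|x_o(i)|/|x_o(i+1)|<3^{\ell_i-4}$ for $i<k$, then IHT that keeps the $k$ largest entries finds the support within $\sum_i\ell_i+k$ iterations.
\end{thm}

The proof uncovers the coefficients from the largest to the smallest, and pays for the logarithm of each ratio. Under restricted isometry conditions, HTP needs $O(\min\{k,1+\log(kR)\})$ iterations at dynamic range $R$ \cite{Fo11,BoFoHi16}. These are upper bounds for particular algorithms. They leave open whether another algorithm, perhaps a wide network trained for the given $\Phi$, could find all the scales at once.

We prove that for Gaussian matrices, and for some explicit incoherent ones, no thresholding algorithm of polynomial width can do so. In the Gaussian case, $T$ rounds of $W$ comparisons obey the law
\[
T\log W\approx\min\{\log R,\;k\log(N/n)\},
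\]
in the sense made precise in Theorem \ref{gauss}. In particular, the sum of logarithms in Theorem \ref{maleki}, with its terms truncated and its base changed, is also a lower bound.

Section \ref{sec:model} defines the model and states the results. Sections \ref{sec:lower} and \ref{sec:upper} prove the lower and upper bounds, and Section \ref{sec:nonlinear} treats nonlinear comparisons. Section \ref{sec:discussion} compares the results with earlier work, and Section \ref{sec:conclusion} concludes.

\section{Thresholding Algorithms}\label{sec:model}

\subsection{Abstract Model}
A \emph{test} is an affine function of $y$. A \emph{thresholding algorithm} with $T$ rounds and width $W\ge1$ works as follows. In each round it chooses at most $W$ tests and learns all their signs, in $\{-1,0,1\}$. After round $T$ it chooses an affine map and outputs $\hat x=b+Ey$. Every choice may depend in an arbitrary way on $\Phi$, on the class of signals, and on the signs learned in earlier rounds. Real numbers are exact, and the computation of these choices is free.

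Once the earlier signs are fixed, the vector $z=x^t+\Phi^T(y-\Phi x^t)$ of IHT or IST is an affine function of $y$. The $N^2$ tests $z_i$ and $z_i\pm z_j$ sort its magnitudes. Thus an iteration of either algorithm of \cite{Ma09} is one round of width $N^2$. Least squares on a known set is linear in $y$, so the same is true of OMP and HTP. An iteration of CoSaMP \cite{NeTr09} is two rounds.

A feed-forward network with $T$ hidden layers of at most $W$ ReLU or step units, and an affine output layer, is also such an algorithm. Indeed, the signs in the earlier layers make the inputs of the next layer affine in $y$. The weights are unrestricted, and skip connections are allowed.

An algorithm with \emph{$B$ bits of advice} is a list of $2^B$ thresholding algorithms, from which an oracle that knows $x_o$ picks one. This covers iterations whose step sizes and thresholds come from arbitrary nonlinear formulas, if these scalars are rounded to $B$ bits in total. Approximate message passing with soft thresholding \cite{DoMaMo09} and rounded thresholds is an example. There is no advice unless we say so.

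Let $T^*(k,R,W)$ be the least number of rounds in which an algorithm of width $W$ can output $\hat x=x_o$ for every $k$ sparse $x_o$ of dynamic range at most $R$. We allow $2\le R\le\infty$.

\subsection{Matrices and Signals}
Let $m\ge n$ and $0<\eta\le1/(2\sqrt n)$. We call $\Phi$ \emph{$(m,\eta)$-spread} if, for every $v\in\mathbb{R}^n$, at most $m$ indices $j$ satisfy
\[
|\langle v,\phi_j\rangle|<\eta\|\Phi^Tv\|_\infty .
\]
In words, no test can be nearly blind to more than $m$ columns. A \emph{Gaussian matrix} is obtained by normalizing the columns of a matrix with independent $N(0,1)$ entries. By Lemma \ref{gausslem}, it is $(2n,N^{-5})$-spread with high probability. Lemma \ref{bch} gives an explicit spread matrix with $\mu\le2/\sqrt n$.

A \emph{profile} is a sequence $a_1\ge\dots\ge a_k>0$. The random signal with profile $a$ is
\[
x_o=\sum_{i=1}^k a_iu_ie_{j_i}.
\]
Here $e_j$ are the coordinate vectors, $j_1,\dots,j_k$ are drawn uniformly without replacement, and the $u_i$ are independent of these and of each other, uniform on $[-2,-1]\cup[1,2]$. For $L>0$ put
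\[
D_L(a)=\sum_{i=1}^{k-1}\min\Big\{\log\frac{a_i}{a_{i+1}},\;L\Big\}.
\]

\subsection{Main Results}
The first theorem is the general lower bound.

\begin{thm}\label{lower}
Let $\Phi$ be $(m,\eta)$-spread with $m<N-k$, and put
\[
L=\log\frac{N-k}{m},\qquad \Gamma=\frac{WN^2}{\eta}.
\]
Consider any thresholding algorithm with $T$ rounds and width $W$.

(a) Allow it $B$ bits of advice. For the random signal with any profile $a$,
\[
\mathbb{P}\big(\|\hat x-x_o\|_2\le a_k\big)\le 2^B\,\Gamma^{T+1}e^{-D_L(a)/4}.
\]

(b) Suppose that it has no advice and $(T+1)\log\Gamma<kL$. Then there is a $k$ sparse $x_o$, with $\|x_o\|_\infty\le1$ and dynamic range at most $2\Gamma^{T+1}$, for which
\[
\|\hat x-x_o\|_2>\tfrac12\Gamma^{-(T+1)}.
\]
Consequently,
\[
T^*(k,R,W)\ge\frac{\min\{\log(R/2),\,kL\}}{\log\Gamma}-1 .
\]
\end{thm}

In part (a), a round of $W$ tests counts for no more than $\log_2\Gamma$ bits of advice, although it returns $W$ signs. Part (b) says that no choice of weights gives faster than linear convergence during the first $kL/\log\Gamma-1$ layers. For Gaussian matrices the bound on $T^*$ is sharp.

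\begin{thm}\label{gauss}
With probability at least $1-2N^{-n}-Ne^{-N/5}$, a Gaussian matrix satisfies the following for all $k\le n/8$ and all $R$. For every $W$,
\[
T^*(k,R,W)\ge\frac{\min\{\log\frac R2,\;k\log\frac{N}{3n}\}}{\log(WN^7)}-1,
\]
and for every $W>N^{10}$,
\[
T^*(k,R,W)\le\frac{\min\{\log R,\;k\log\frac{8N}{n}\}}{\log(W/N^{10})}+1 .
\]
\end{thm}

For $W\ge N^{20}$ this determines $T^*+1$ up to an absolute constant factor. Moreover,
\[
T^*=(1+o(1))\,\frac{\min\{\log R,\;k\log(N/n)\}}{\log W}
\]
whenever this fraction, $N/n$ and $\log W/\log N$ all tend to infinity.

The upper bound uses exhaustive search between rounds. When the coherence is small, standard polynomial time algorithms already meet the lower bound up to constants, and they do so for every profile.

\begin{cor}\label{profile}
Fix $0<\gamma<1/2$ and let $N$ be large. Suppose that $\Phi$ is $(2n,N^{-5})$-spread, $n\le N^{1-\gamma}$, $k\mu\le N^{-\gamma}$, and $2N^2\le W\le N^{1/\gamma}$. All constants below depend only on $\gamma$.

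(a) Let $T$ be the least number of rounds of width $W$ that recover the random signal with profile $a$ exactly, with probability at least $1/2$. Then
\[
T+1=\Theta\Big(1+\sum_{i<k}\min\Big\{1,\frac{\log(a_i/a_{i+1})}{\log N}\Big\}\Big).
\]
This order is attained by stagewise OMP.

(b) For $C\le T\le ck$, the least worst case $\ell_2$ error of $T$ rounds of width $W$, over $k$ sparse $x_o$ with $\|x_o\|_\infty\le1$, is $N^{-\Theta(T)}$. IST attains an error of this form.
\end{cor}

The last two theorems allow nonlinear tests. They concern algorithms that find the support at \emph{every} dynamic range, and their output is a set determined by the signs.

\begin{thm}\label{degree}
Let $\Phi$ have full spark. Suppose that $T$ rounds, each of at most $W$ polynomial tests of degree at most $\Delta\ge1$, determine the support of every $k$ sparse $x_o$. Then
\[
T\Big(2\Delta+1+\frac{2\log W}{\log(N/n)}\Big)\ge k .
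\]
\end{thm}

This applies to real partial Fourier matrices of prime length $N$, whose rows are the sines and cosines at any $n/2$ frequencies in $\{1,\dots,(N-1)/2\}$. They have full spark because every square minor of the Fourier matrix of prime order is non-zero \cite{Ta05}.

Repeated multiplication produces tests of very high degree, and for these we give a reduction. A \emph{sign circuit} has inputs $(\Phi,y)$, constants $0$ and $1$, and gates $+,-,\times,\mathrm{sgn}$. Its outputs are $N$ sign gates, and the non-zero ones mark the support. It has \emph{$T$ levels} if no path contains more than $T$ sign gates. Its arithmetic depth is unrestricted. Division can be simulated at constant cost by carrying numerators and denominators, so a polynomial size circuit may solve many linear systems between two levels. Here we do not require the columns of $\Phi$ to be normalized.

Call an arithmetic circuit over $\mathbb{F}_q$, with inputs $H\in\mathbb{F}_q^{n\times N}$ and $y\in\mathbb{F}_q^n$, a \emph{$t$-separator} if it is zero whenever $y=Hw$ with $w$ being $t$ sparse, and non-zero on at least $99\%$ of all pairs $(H,y)$.

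\begin{thm}\label{circuit}
Suppose that a sign circuit of size $s$ with $T$ levels finds the support of every $k$ sparse $x_o$, for every $\Phi$ in a non-empty open subset of $\mathbb{R}^{n\times N}$. If $Tt<k$, then a $t$-separator of size $O(s+nN)$ exists over $\mathbb{F}_q$ for all but $2^{O(s+nN)}$ primes $q$.
\end{thm}

A $t$-separator distinguishes the syndromes of $t$ errors in a random linear code from uniform vectors. The hardness of this task over large fields is used as an assumption in cryptography \cite{IsPrSa09}. The basic attack \cite{Pr62} needs at least about $(N/n)^t$ trials.

Assume, for given $n(N)$ and $t(N)$, that polynomial size circuits cannot perform this task when $q$ is a random prime of any sufficiently large polynomial length. Then Theorem \ref{circuit} shows that polynomial size sign circuits need $T\ge k/t$ levels. If the assumption holds for every $t(N)\to\infty$, which is consistent with the cost of the basic attack when $n\le N^{1-\gamma}$, then $T=\Omega(k)$. This is the order of the iteration count of OMP.

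\section{Proof of the Lower Bounds}\label{sec:lower}
We first verify the examples of spread matrices.

\begin{lem}\label{gausslem}
With probability at least $1-2N^{-n}-Ne^{-N/5}$, a Gaussian matrix is $(2n,N^{-5})$-spread and satisfies
\begin{equation}\label{inj}
\|\Phi w\|_2\ge N^{-4}\|w\|_2\quad\text{whenever }\|w\|_0\le n/2 .
\end{equation}
\end{lem}
\begin{proof}
Consider a $d'\times d$ matrix with independent $N(0,1)$ entries, where $d\le d'$. Its least singular value is at least $d^{-1/2}$ times the least distance from a column to the span of the others. Each distance is the norm of $d'-d+1$ independent standard normals. Hence the least singular value is below $N^{-3}d^{-1/2}$ with probability at most $dN^{-3(d'-d+1)}$.

Let $G$ be the matrix before normalization. Apply this bound to $G_J^T$ for all $|J|=2n$, and to $G_J$ for all $|J|=\lfloor n/2\rfloor$. There are at most $N^{|J|}$ sets of each kind, so each union bound is at most $N^{-n}$. Also,
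\[
\mathbb{P}(\chi_n^2>N)\le2^{n/2}e^{-N/4}\le e^{-N/5}.
\]
Thus, outside an event of probability $Ne^{-N/5}$, all columns of $G$ have norm at most $\sqrt N$.

When none of these exceptions occurs, \eqref{inj} follows. Moreover, for any $v$ and $|J|=2n$,
\[
\max_{j\in J}|\langle v,\phi_j\rangle|\ge\frac{N^{-3}\|v\|_2}{\sqrt n\sqrt{2n}\sqrt N}\ge N^{-5}\|\Phi^Tv\|_\infty .
\]
Hence $\Phi$ is $(2n,N^{-5})$-spread.
\end{proof}

\begin{lem}\label{bch}
Let $n\ge8$ be a power of two and $N=n^2$. Consider the dual BCH matrix with columns
\[
\phi_{\alpha,\beta}(u)=n^{-1/2}(-1)^{\mathrm{Tr}(\alpha u+\beta u^3)},\qquad \alpha,\beta,u\in\mathbb{F}_n .
\]
It has $\mu\le2/\sqrt n$ and is $(13N/16,\,1/(2\sqrt n))$-spread.
\end{lem}
\begin{proof}
The coherence bound is the Weil bound for cubics \cite{MaSl77}. If $u_1+u_2+u_3+u_4=0$, then $\sum u_i^3=(u_1+u_2)(u_1+u_3)(u_2+u_3)$. Both sums therefore vanish only when the $u_i$ are equal in pairs. For a unit vector $v$ and a uniformly random column $\phi$, this gives $\mathbb{E}\langle v,\phi\rangle^4\le3/n^2$, while $\mathbb{E}\langle v,\phi\rangle^2=1/n$. By the Paley--Zygmund inequality, $|\langle v,\phi\rangle|\ge1/(2\sqrt n)$ with probability at least $3/16$. Finally, $\|\Phi^Tv\|_\infty\le1$.
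\end{proof}

The idea of the main proof is that a test can sense the small coefficients only if it nearly cancels the large unknown ones, and this is unlikely. We therefore expose the signal in blocks. Fix $0<\delta<1$ and put
\[
t=\Big\lceil\frac{\log(2/\delta)}{L}\Big\rceil,\qquad \Lambda=\frac{4k}{\eta\delta}.
\]
Indices $0=i_0<i_1<\dots<i_M<k$ are called \emph{cuts} if, for $1\le l\le M$,
\begin{equation}\label{cuts}
i_l\ge i_{l-1}+t,\qquad a_{i_l+1}\le a_{i_{l-1}+t}/\Lambda .
\end{equation}
Block $l$ consists of the indices in $(i_{l-1},i_l]$. Let $\mathcal{F}_l$ be generated by the pairs $(j_i,u_i)$ with $i\le i_l$, and let $\mathcal{F}_{M+1}$ be generated by all of them. Set
\[
x^{(l)}=\sum_{i\le i_l}a_iu_ie_{j_i},\qquad \tau_l=2k\,a_{i_l+1}.
\]

An affine map $g(x)=c+\sum_jx(j)v_j$ into a Euclidean space is \emph{admissible} if $\|v_j\|_2\le1$ for all $j$, and $\|v_j\|_2<\eta$ for at most $m$ indices. It is \emph{settled at block $l$} if $\|g(x^{(l)})\|_2>\tau_l$. For $1\le l\le M$ there are at most $k-1$ terms after block $l$, so
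\begin{equation}\label{tail}
\|g(x_o)-g(x^{(l)})\|_2\le\|x_o-x^{(l)}\|_1\le\tau_l-2a_{i_l+1}.
\end{equation}
Thus a map settled at block $l$ has $\|g(x_o)\|_2>2a_{i_l+1}$. If it is real valued, it has the same sign at $x_o$ as at $x^{(l)}$.

\begin{lem}\label{block}
Let $g$ be admissible and $\mathcal{F}_{l-1}$-measurable, where $1\le l\le M$. Given $\mathcal{F}_{l-1}$, the probability that $g$ is not settled at block $l$ is at most $\delta$.
\end{lem}
\begin{proof}
Each new index $j_i$ is uniform among at least $N-k$ values. The probability that the first $t$ indices of the block all have $\|v_{j_i}\|_2<\eta$ is therefore at most $(m/(N-k))^t=e^{-Lt}\le\delta/2$.

Otherwise, let $i$ be the first of them with $\|v_{j_i}\|_2\ge\eta$. Condition on all the indices, and on all the amplitudes except $u_i$. Then $g(x^{(l)})=c'+a_iu_iv_{j_i}$ with $c'$ fixed. The values of $u_i$ for which this has norm at most $\tau_l$ lie in an interval of length $2\tau_l/(\eta a_i)$. The density of $u_i$ is at most $1/2$, and $a_i\ge\Lambda a_{i_l+1}$ by \eqref{cuts}. Hence their probability is at most $2k/(\eta\Lambda)=\delta/2$.
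\end{proof}

The next lemma counts the blocks that an algorithm can get through.

\begin{lem}\label{rounds}
Suppose that the profile has cuts $i_1,\dots,i_M$. For an algorithm with $T$ rounds, width $W$ and no advice, let $p$ be the probability that $\|\hat x-x_o\|_2\le a_{i_M+1}$. Then
\[
p\le(2kW/\delta)^T\delta^M .
\]
If $M\ge T+1$, then also $p\le(T+1)W\delta$.
\end{lem}
\begin{proof}
We first attach admissible maps to the algorithm. A test $f(y)=\beta+\langle v,y\rangle$ with $\Phi^Tv=0$ has a known sign and can be ignored. For any other test, $g(x)=f(\Phi x)/\|\Phi^Tv\|_\infty$ is admissible because $\Phi$ is spread.

Treat the output $b+Ey$ as round $T+1$, with the single map $g(x)=\Pi(b-x)$. Here $\Pi$ projects onto the orthogonal complement of the range of $E$. Since $E$ has rank at most $n$,
\[
\sum_j\big(1-\|\Pi e_j\|_2^2\big)\le n .
\]
If $n+1$ indices had $\|\Pi e_j\|_2<\eta$, this sum would exceed $(n+1)(1-\frac1{4n})>n$. As $m\ge n$, the map is admissible. Note that $\|\hat x-x_o\|_2\ge\|g(x_o)\|_2$.

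Put $\sigma_0=0$. For $1\le r\le T+1$, let $\sigma_r$ be the least $l\in(\sigma_{r-1},M]$ such that every map of round $r$ is settled at some block in $(\sigma_{r-1},l]$. If there is none, put $\sigma_r=M+1$.

By induction, $\sigma_r$ is a stopping time, and on $\{\sigma_r=l\}$ with $l\le M$ and $r\le T$ the signs of the first $r$ rounds are determined by $\mathcal{F}_l$. Indeed, the maps of round $r$ are then determined by $\mathcal{F}_{\sigma_{r-1}}$, and \eqref{tail} gives the sign of each one at the block where it is settled.

If $\sigma_r-\sigma_{r-1}\ge d\ge2$, then some map of round $r$ is unsettled at each of the $d-1$ blocks following $\sigma_{r-1}$. Apply Lemma \ref{block} to these blocks in turn and sum over the maps. We get
\begin{equation}\label{jump}
\mathbb{P}\big(\sigma_r-\sigma_{r-1}\ge d\mid\mathcal{F}_{\sigma_{r-1}}\big)\le W_r\delta^{d-1},
\end{equation}
where $W_r=W$ for $r\le T$ and $W_{T+1}=1$. This bound is trivially true for $d=0$ and $d=1$.

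If $\sigma_{T+1}\le M$, the output map is settled and the error exceeds $a_{i_M+1}$. Hence $p\le\mathbb{P}(\sigma_{T+1}=M+1)$. There are at most $(M+2)^T\le(2k)^T$ sequences of $T+1$ increments with sum $M+1$. By \eqref{jump}, each has probability at most $W^T\delta^{M-T}$. This proves the first bound. If $M\ge T+1$, some increment must be at least $2$, and \eqref{jump} gives the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
(a) By a union bound over the advice, we may assume $B=0$. Take $\delta=\eta/(4N)$, so that $\Lambda\le\delta^{-2}$. Choose each cut as small as \eqref{cuts} allows, and continue as long as possible.

Consider the terms of $D_L(a)$ with index in block $l$. The first $t-1$ add up to at most $(t-1)L\le\log(2/\delta)$. Those with $i_{l-1}+t\le i<i_l$ add up to at most $\log(a_{i_{l-1}+t}/a_{i_l})\le\log\Lambda$, by the minimality of $i_l$. The last is at most $L\le\log N$. The total is at most $\log(2N/\delta^3)\le4\log(1/\delta)$. The same bound holds for the terms after $i_M$, since no further cut exists. Therefore
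\[
D_L(a)\le4(M+1)\log(1/\delta).
\]
Since $a_k\le a_{i_M+1}$, Lemma \ref{rounds} bounds the probability by
\[
(2kW/\delta)^T\delta^{-1}e^{-D_L(a)/4}.
\]
Both $2kW/\delta$ and $1/\delta$ are at most $\Gamma$, which proves (a).

(b) Take $\delta=1/(4kW)$ and $M=T+1$. Then $\Lambda=16k^2W/\eta\le\Gamma$ and $tL\le\log(8kW)+L\le\log\Gamma$. The hypothesis gives $Mt<k$. The profile
\[
a_i=\tfrac12\,\Gamma^{-\min\{\lfloor(i-1)/t\rfloor,\,M\}}
\]
has cuts $i_l=lt$. Its signals have $\|x_o\|_\infty\le1$ and dynamic range at most $2\Gamma^M$. By Lemma \ref{rounds}, the error exceeds $\frac12\Gamma^{-M}$ with probability at least $1-MW\delta\ge3/4$. If also $M\log\Gamma\le\log(R/2)$, these signals have dynamic range at most $R$. The bound on $T^*$ follows.
\end{proof}

\section{Proof of the Upper Bounds}\label{sec:upper}
Let $S$ be the support of $x_o$. For Theorem \ref{gauss}, assume \eqref{inj} and $k\le n/8$. After each round, let $I$ be the intersection of the supports of all $k$ sparse vectors that are consistent with the signs seen so far. The set $I$ is a function of these signs, it never shrinks, and it lies in $S$. The output is least squares on $I$, which is exact once $I=S$.

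Let $|J|\le n/4$ and let $Q$ be a positive integer. Put $A=I\cup J$ and $z=P_A^\perp y$. The \emph{$(J,Q)$-probe} consists of the tests
\[
Qz_i-l\,z_{i'},\qquad 1\le i,i'\le n,\quad l\in\{-Q,\dots,Q\}.
\]
There are at most $3n^2Q$ of them.

\begin{lem}\label{probe}
Let $h=\max_{j\notin A}|x_o(j)|$. After a round that contains the $(J,Q)$-probe, the set $I$ contains every $j\notin A$ with
\[
|x_o(j)|>\frac{k\sqrt n\,N^4}{Q}\,h .
\]
\end{lem}
\begin{proof}
We may assume $h>0$. Then $z\ne0$ by \eqref{inj}, and $\|z\|_2\le kh$. Let $x'$ be a consistent $k$ sparse vector and $z'=P_A^\perp\Phi x'$. Choose $i'$ with $|z_{i'}|=\|z\|_\infty$. The tests show that $z'_{i'}\ne0$, and that $z_i/z_{i'}$ and $z'_i/z'_{i'}$ differ by at most $1/Q$ for all $i$. With $\lambda=z_{i'}/z'_{i'}$ we get
\[
\|z-\lambda z'\|_2\le k\sqrt n\,h/Q .
\]
Now $z-\lambda z'=\Phi w$ for a vector $w$ that agrees with $x_o-\lambda x'$ outside $A$. Since $I\subseteq S$, it has at most $|J|+2k\le n/2$ non-zero entries. By \eqref{inj},
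\[
|x_o(j)-\lambda x'(j)|\le k\sqrt n\,N^4h/Q\qquad(j\notin A).
\]
Thus $x'(j)\ne0$ for each $j$ in the statement.
\end{proof}

To find several coefficients in one round, we guess which columns should be projected out. A standard random covering family provides the guesses.

\begin{lem}\label{cover}
For $1\le t\le k$ there is a family of at most $N^2(8N/n)^{t-1}$ sets of size $\lfloor n/4\rfloor$ with the following property. Whenever $|K|<t$ and $j\notin K$, some member contains $K$ and omits $j$.
\end{lem}
\begin{proof}
A uniformly random set of this size contains $K$ with probability at least $(n/(8N))^{t-1}$. Given this, it omits $j$ with probability at least $1/2$. There are at most $N^t$ pairs $(K,j)$. Hence $\lceil2t(8N/n)^{t-1}\log N\rceil$ independent sets serve all pairs with positive probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gauss}]
Work on the event of Lemma \ref{gausslem}. The lower bound is Theorem \ref{lower}(b), with $\Gamma=WN^7$ and $L\ge\log(N/(3n))$. For the upper bound we use the better of two algorithms.

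The first uses the $(\emptyset,\lceil W/N^2\rceil)$-probe in each round. It has width at most $W$. By Lemma \ref{probe}, each round multiplies the largest magnitude outside $I$ by at most $N^{10}/W$. So $I=S$ after $1+\lfloor\log R/\log(W/N^{10})\rfloor$ rounds.

For the second, let
\[
t=\min\Big\{k,\;1+\Big\lfloor\frac{\log(W/N^{10})}{\log(8N/n)}\Big\rfloor\Big\}.
\]
In each round, use the $(J,N^6)$-probe for every $J$ in the family of Lemma \ref{cover}. The width is at most $N^{10}(8N/n)^{t-1}\le W$. Order $S\setminus I$ by decreasing magnitude. Let $j$ be one of its first $t$ elements, and let $K$ consist of the elements before $j$. For a set $J$ that contains $K$ and omits $j$, we have $|x_o(j)|=h$ in Lemma \ref{probe}. Since $k\sqrt n<N^2$, the index $j$ enters $I$. Hence $\lceil k/t\rceil$ rounds suffice.
\end{proof}

For Corollary \ref{profile} we need two coherence estimates of a standard kind; compare \cite{Ma09,BlDa09,ChLiWaYi18}. Put $\rho=k\mu$. \emph{Stagewise OMP} starts from $I=\emptyset$. In each round it computes $z=\Phi^TP_I^\perp y$ and adds to $I$ every $j$ with $|z_j|>2\rho\|z\|_\infty$. The $2N^2$ tests $z_j\pm2\rho z_i$ suffice for this. It ends with least squares on $I$.

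\begin{lem}\label{simple}
Suppose $\rho<1/8$, and put $L'=\log(1/(8\rho))$.

(a) Stagewise OMP recovers every signal with profile $a$ within $1+D_{L'}(a)/L'$ rounds.

(b) If $\|x_o\|_\infty\le1$, then IST started at $x^0=0$, with thresholds $\lambda_r=\rho(2\rho)^r$, satisfies $\|x^T-x_o\|_2\le\sqrt k(2\rho)^T$.
\end{lem}
\begin{proof}
Every $w$ supported on $S$ satisfies
\begin{equation}\label{coh}
\|\Phi^T\Phi w-w\|_\infty\le\rho\|w\|_\infty .
\end{equation}

(a) Suppose $I\subsetneq S$, and let $h$ be the largest magnitude outside $I$. Write $P_I^\perp y=\Phi w$, where $w=x_o$ outside $I$. Since $z$ vanishes on $I$, \eqref{coh} gives $\|w_I\|_\infty\le\rho\|w\|_\infty$, and so $\|w\|_\infty=h$. The threshold therefore lies between $\rho h$ and $3\rho h$. No index outside $S$ is added, and every index with $|x_o(j)|>4\rho h$ is in the new set $I$.

Let $i$ and $i'$ be the first profile positions that are missing from $I$ before and after a round other than the last. Then $a_{i'}\le4\rho h\le8\rho a_i$. Hence the terms of $D_{L'}(a)$ with index in $[i,i')$ add up to at least $L'$. These intervals are disjoint for different rounds, which proves (a).

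(b) Suppose that $x^r$ is supported on $S$ and $\|x^r-x_o\|_\infty\le(2\rho)^r$. By \eqref{coh}, the vector to be thresholded is within $\lambda_r$ of $x_o$ in each entry. So $x^{r+1}$ is supported on $S$, and its entrywise error is at most $2\lambda_r=(2\rho)^{r+1}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{profile}]
Under the hypotheses, $L$, $L'$ and $\log\Gamma$ are all $\Theta(\log N)$. Thus $D_L(a)$ and $D_{L'}(a)$ are both $\Theta(D_{\log N}(a))$. Success with probability $1/2$ requires
\[
(T+1)\log\Gamma+\log2\ge D_L(a)/4
\]
by Theorem \ref{lower}(a). Together with Lemma \ref{simple}(a), this proves (a). Part (b) follows from Theorem \ref{lower}(b) and Lemma \ref{simple}(b), since this form of IST has width $2N$.
\end{proof}

\section{Proof of the Bounds for Nonlinear Tests}\label{sec:nonlinear}
View an algorithm with polynomial tests as a tree whose nodes are the possible histories of signs. At each node, let $F$ be the product of those tests that are not identically zero. Both theorems rest on the following lemma.

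\begin{lem}\label{generic}
Suppose that a tree with $T$ rounds determines the support of every $k$ sparse vector, and $Tt<k$. Let $\mathbb{K}\subset\mathbb{R}$ be a countable field. Then there are a node and a vector $\xi\in\mathbb{R}^N$, whose non-zero entries are algebraically independent over $\mathbb{K}$, such that
\[
F(\Phi\xi+\Phi w)=0\quad\text{for every $t$ sparse }w .
\]
\end{lem}
\begin{proof}
Suppose not. We construct $\xi^0=0,\xi^1,\dots,\xi^T$ with two properties. The vector $\xi^r$ has at most $rt$ non-zero entries, which are algebraically independent over $\mathbb{K}$. All $y$ in a neighborhood of $\Phi\xi^r$ reach the same node after $r$ rounds.

Given $\xi^r$, let $F$ belong to that node. By assumption, $F(\Phi\xi^r+\Phi w)\ne0$ for some $t$ sparse $w$. So $x\mapsto F(\Phi x)$ is a non-zero polynomial on the space of vectors supported on $\mathrm{supp}\,\xi^r\cup\mathrm{supp}\,w$. Almost every point of this space has algebraically independent coordinates and is not a zero of the polynomial. Choose such a point $\xi^{r+1}$ close enough to $\xi^r$ that $\Phi\xi^{r+1}$ is interior to the neighborhood. Each test at the node is either identically zero or non-zero at $\Phi\xi^{r+1}$. Its sign is therefore constant nearby, which completes the step.

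Finally, take $j\notin\mathrm{supp}\,\xi^T$ and a small $\epsilon>0$. The vectors $\xi^T$ and $\xi^T+\epsilon e_j$ are $k$ sparse, have different supports, and reach the same leaf. This is a contradiction.
\end{proof}

\begin{lem}\label{vanish}
Let $\Phi$ have full spark, let $f\ne0$ be a polynomial of degree at most $\Delta$, and let $y_0\in\mathbb{R}^n$. Let $J$ consist of $t\ge\Delta$ independent uniform indices. Then $f$ vanishes identically on $y_0+\mathrm{range}\,\Phi_J$ with probability at most $(n/N)^{t/2-\Delta}$.
\end{lem}
\begin{proof}
Let $d$ be the degree of $f$. We may assume $d\ge1$. Let $\Psi$ be the symmetric $d$-linear form of the top homogeneous part of $f$, and choose $v_1,\dots,v_d$ with $\Psi(v_1,\dots,v_d)\ne0$.

Draw the indices one at a time. At each draw, replace the first argument not yet replaced by the new column, provided that the value of $\Psi$ stays non-zero. A non-zero linear functional vanishes on fewer than $n$ columns. So each attempt fails with conditional probability at most $n/N$. The probability that some argument is never replaced is at most
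\[
2^t(n/N)^{t-\Delta}\le(n/N)^{t/2-\Delta}.
\]
If all are replaced, $\Psi$ is non-zero on $\mathrm{range}\,\Phi_J$. By polarization, so is the top part of $f$. The restriction of $f$ to $y_0+\mathrm{range}\,\Phi_J$ then has degree $d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{degree}]
Put $t=1+\lfloor2\Delta+2\log W/\log(N/n)\rfloor$ and suppose $Tt<k$. Take the node and the vector $\xi$ from Lemma \ref{generic}. We have $W(n/N)^{t/2-\Delta}<1$. By Lemma \ref{vanish}, there is a set $J$ with $|J|\le t$ such that no factor of $F$ vanishes identically on $\Phi\xi+\mathrm{range}\,\Phi_J$. Then neither does $F$, contradicting Lemma \ref{generic}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{circuit}]
Choose $\Phi$ in the open set with entries algebraically independent over $\mathbb{Q}$, and let $\mathbb{K}$ be the field they generate. The level of a sign gate is the largest number of sign gates on a path ending at it.

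Fix the values of the sign gates below level $r$. The inputs of the gates of level $r$ become integer polynomials $f(H,y)$, where $H$ is a matrix of variables. They are computed together by an arithmetic circuit of size $O(s)$. Setting $H=\Phi$ gives a tree with $T$ rounds of polynomial tests. By the choice of $\Phi$, the test $f(\Phi,\cdot)$ is identically zero only if $f$ is.

Apply Lemma \ref{generic}. We obtain $\xi$ and a non-zero integer polynomial $F(H,y)$, of circuit size $O(s)$, such that $F(\Phi,\Phi\xi+\Phi w)=0$ for all $t$ sparse $w$. Let $\zeta$ be a vector of variables supported on $\mathrm{supp}\,\xi$, and put
\[
G(H,y,\zeta)=F(H,y+H\zeta).
\]
This polynomial is non-zero, as we see by setting $\zeta=0$. It has a circuit of size $s'=O(s+nN)$.

Fix $|J|=t$, and let $w$ be a vector of variables supported on $J$. As a polynomial in $w$, the expression $G(H,Hw,\zeta)$ has coefficients in $\mathbb{Z}[H,\zeta]$. They vanish at $(\Phi,\xi)$. The entries of $\Phi$ and the non-zero entries of $\xi$ are algebraically independent over $\mathbb{Q}$, so these coefficients are zero. Thus $G(H,Hw,\zeta)=0$ is an identity over $\mathbb{Z}$, and it holds in every field.

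By induction on the gates, $G$ has degree at most $2^{s'}$, and the absolute values of its coefficients add up to at most $2^{2^{s'}}$. A non-zero coefficient therefore has at most $2^{s'}$ prime factors. Exclude these primes and those below $100\cdot2^{s'}$. For any other prime $q$, the Schwartz--Zippel lemma shows that $G$ vanishes on at most $1\%$ of the triples $(H,y,\zeta)$ over $\mathbb{F}_q$. By averaging, some value of $\zeta$ makes $G(\cdot,\cdot,\zeta)$ a $t$-separator.
\end{proof}

\section{Discussion and Comparison With Other Work}\label{sec:discussion}
Iteration counts in terms of the magnitudes of the signal appear in \cite{Ma09,NeTr09,Fo11}, and the bound $O(k)$ for HTP is from \cite{BoFoHi16}. Consider Gaussian matrices with $n\ge Ck\log(N/k)$. Theorem \ref{gauss} shows that the worst case count of HTP is within a factor $O(\log N)$ of that of any thresholding algorithm of polynomial width. It is within a constant factor when $n\le N^{1-\gamma}$ and $R$ is unbounded.

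The earlier lower bounds that we know of restrict the algorithm more severely. Liu et al.\ \cite{LiChWaYi19} show that linear convergence is optimal within one unrolled soft thresholding architecture, under conditions on its parameters. Celentano, Montanari and Wu \cite{CeMoWu20} bound the error of first order methods, which use the matrix through products with $\Phi$ and $\Phi^T$, after a fixed number of iterations. Bamberger, Heckel and Krahmer \cite{BaHeKr23} prove that one hidden ReLU layer cannot recover sparse vectors, while two wide enough layers can do so to any accuracy. Theorem \ref{lower}(b) bounds the width needed at each depth, for arbitrary weights.

The classical depth lower bounds for ReLU networks count linear pieces along a line \cite{Te16,Ya17}. That count gives nothing here. If every $3k$ columns are independent, collinear measurements of $k$ sparse signals come from collinear signals, so the decoder agrees with an affine map on each line.

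Our proofs borrow several general ideas. Rounds of parallel comparisons were studied by Valiant \cite{Va75}. Letting a parallel algorithm uncover one hidden piece per round is the plan of Nemirovski's bound for convex optimization \cite{Ne94}. Lemma \ref{generic} is a round by round form of the generic path argument of algebraic complexity \cite{BCSS98}. In the present setting the matrix is fully known, and it is the large coefficients that hide the small ones.

Some assumption beyond coherence is necessary. In DeVore's matrices \cite{De07} built from cubic polynomials, $n=q^2$, $N=n^2$ and $\mu\le3/\sqrt n$. Each column has $q$ equal non-zero entries, and two columns share at most three rows. If $k<q/6$, then $x_o(j)/\sqrt q$ is the median of the measurements in the support of $\phi_j$. This is the familiar median decoder of sketching. It needs a single round, comparing all pairs of measurements, at any dynamic range. The matrix of Lemma \ref{bch} has the same shape and the same order of coherence. Yet at polynomial width and unbounded dynamic range it needs $\Omega(k/\log N)$ rounds.

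Our results have limits. The lower bounds grow only when $R$ is superpolynomial in $WN$. When $k\mu$ is a constant, a factor $\log N$ can remain between them and the known efficient algorithms. Smooth activation functions and bit operations on $y$ are outside the model, so we make no claim about Boolean parallel complexity. The lower bound for general sign circuits is conditional and needs unbounded dynamic range.

\section{Conclusion}\label{sec:conclusion}
For spread matrices, which include Gaussian ones, every thresholding algorithm has to work through the scales of a sparse signal in sequence. Width reduces the number of rounds only through its logarithm. For Gaussian matrices and large width, we determined this trade-off with matching bounds. For spread matrices with polynomially small $n/N$ and $k\mu$, as in Corollary \ref{profile}, stagewise OMP is optimal up to a constant factor for every profile among thresholding algorithms of polynomial width.

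\end{document}
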